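\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Rm}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{Manifold Stability and the Strong Law for Optimal Lifts\\ via Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Let a Lie group act properly and by isometries on a complete Riemannian manifold. The manifold stability theorem of Tran Van, Pal, Eltzner and Huckemann says that if a distribution on the quotient charges the manifold part, then all of its Fr\'echet means lie in that part. We prove it in about a page from the first variation of energy and one application of Fatou's lemma. The proof uses no measurable selection, no cut loci, no semiconcavity and no derivative of the Fr\'echet function. It requires only a first moment and applies to local minimizers. The same argument yields the strong law for optimal lifts, without the hypothesis of absolute continuity.
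\end{abstract}

\section{Introduction}

A shape is an orbit of a Lie group $G$ acting on a Riemannian manifold $M$ of pre-shapes \citep{DM16}. Orbits with nontrivial isotropy can be singular points of the shape space $Q=M/G$, while the usual inference for mean shapes takes place in a chart around the mean. It is therefore important that means avoid the singularities as soon as some of the data do. This property, \emph{manifold stability}, was established by \citet{H12} for distributions with at most countably many point masses on the singular part. The general statement is due to \citet[Theorem 3.1]{TPEH25}.

Their proof has three stages. First, a measurable selection theorem lifts the distribution to $M$, in optimal position to a point $\mu$ above the mean. Second, $\mu$ is a mean of the lifted distribution, so by \citet{LB14} its cut locus has probability zero and the lifted data are centered in the tangent space at $\mu$. Third, two lifts are glued along an arbitrary Borel set, and comparing the centering identities shows that they agree almost surely.

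Most of the work is in the second stage, which comes with an assumption on the cut loci of $M$. \citet{LH25} pointed out a gap in the argument of \citet{LB14}, closed it, and removed that assumption. Only the first order part of their paper (Sections 2--4) is needed for stability. It shows that squared distances are semiconcave with integrable constants, differentiates the Fr\'echet function under the integral, and determines when the resulting differential is linear. Together with the first and third stage, this is the simplest earlier proof that we know of.

Here we prove manifold stability (Theorem \ref{th:stability}) without any of the three stages. We compare $\mu$ with the $2\dim M$ points reached by a short step forwards or backwards along a basis vector. Summed over these points, the first order change of the squared distance to an orbit is never positive, and it is negative if the orbit has two points closest to $\mu$. At a mean, its expectation is nonnegative by Fatou's lemma. So almost every orbit has a single closest point (Lemma \ref{lem:unique}), and whatever fixes $\mu$ must fix that point.

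Two ideas are borrowed. Adding the increments in opposite directions is the idea behind the symmetrized differential of \citet[Lemma 2.2 and Corollary 2.4]{LH25}. The final step, from uniqueness to isotropy, is that of \citet[Lemma 3.7(v)]{TPEH25}. The simplification comes from observing that a pointwise upper bound on the increments suffices, and that such a bound passes at once from points to orbits.

Lemma \ref{lem:unique} also gives a short proof of the strong law for optimal lifts of \citet[Theorem 5.1]{TPEH25}, now for distributions that need not have a density (Theorem \ref{th:strong-law}). The next section fixes notation and lists all the geometry that is used.

\section{Setup}

\begin{enumerate}
\item $M$ is a complete connected Riemannian manifold of finite dimension $m$, with distance $d$. By the Hopf--Rinow theorem \citep[Chapter 7]{dC92}, closed bounded sets are compact, $\exp_p$ is defined on all of $T_pM$, and for all $p,p'\in M$ there is $v\in T_pM$ with $\exp_pv=p'$ and $\|v\|=d(p,p')$.

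\item If $c:[0,1]\times\RR\to M$, $(s,t)\mapsto c(s,t)$, is smooth and $c(\cdot,0)$ is a geodesic, then the \emph{energy} $E(t)=\int_0^1\|\partial_sc(s,t)\|^2\,ds$ has first variation \citep[Chapter 9]{dC92}
\begin{equation}\label{eq:energy}
E'(0)=2\,\big\langle\partial_tc(s,0),\partial_sc(s,0)\big\rangle\Big|_{s=0}^{s=1}\,.
\end{equation}

\item $G$ is a Lie group with unit $e$, acting properly and isometrically on $M$. In particular its orbits are closed. With the projection $\pi:M\to Q=M/G$, the quotient metric is
$$d_Q(\pi(p),q)=\min_{p'\in\pi^{-1}(q)}d(p,p')\,,$$
and any $p'$ attaining the minimum is \emph{in optimal position} to $p$.

\item $I_p=\{g\in G:g.p=p\}$ is the \emph{isotropy group} of $p$. Isotropy groups along an orbit are conjugate. The orbits on which they are trivial form the \emph{manifold part} $Q^*\subseteq Q$.

\item $Y$ is a random variable on $Q$ with distribution $\Prb^Y$, for instance $Y=\pi\circ X$ for a random variable $X$ on $M$. As in \citet{TPEH25}, we assume only that $\EE[d_Q(q_0,Y)]<\infty$ for one, and hence every, $q_0\in Q$. The triangle inequality gives
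\begin{equation}\label{eq:triangle}
\big|d_Q(q,y)^2-d_Q(q',y)^2\big|\leq d_Q(q,q')\,\big(d_Q(q,q')+2d_Q(q',y)\big),\qquad q,q',y\in Q\,,
\end{equation}
so the \emph{Fr\'echet function}
$$F(q)=\EE\big[d_Q(q,Y)^2-d_Q(q_0,Y)^2\big]$$
is finite. Its minimizers are the \emph{Fr\'echet means} of $Y$. They do not depend on $q_0$, and if second moments exist they are the minimizers of $\EE[d_Q(q,Y)^2]$.
\end{enumerate}

\section{Manifold Stability and Uniqueness of Optimal Positions}

The following theorem contains \citet[Theorem 3.1]{TPEH25}. We first deduce it from Lemma \ref{lem:unique} and then prove that lemma.

\begin{Th}[Manifold Stability]\label{th:stability}
Let $\nu$ be a Fr\'echet mean of $Y$, or merely a local minimizer of $F$. If $\Prb\{Y\in Q^*\}>0$, then $\nu\in Q^*$.
\end{Th}

\begin{proof}
Let $\mu\in\pi^{-1}(\nu)$. Since $Q^*$ has positive probability, Lemma \ref{lem:unique} below provides some $q\in Q^*$ whose orbit has exactly one point $p$ in optimal position to $\mu$. For $g\in I_\mu$ we have $d(\mu,g.p)=d(g.\mu,g.p)=d(\mu,p)$, and hence $g.p=p$. Thus $I_\mu\subseteq I_p=\{e\}$.
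\end{proof}

The geometric input is a classical inequality, which holds for arbitrary tangent vectors.

\begin{Lem}\label{lem:variation}
For all $\mu\in M$ and $v,w\in T_\mu M$,
$$d\big(\exp_\mu(tw),\exp_\mu v\big)^2\leq\|v\|^2-2t\langle v,w\rangle+o(t)\qquad\mbox{as }t\to0\,.$$
\end{Lem}

\begin{proof}
The curve $s\mapsto c(s,t)=\exp_\mu\big(sv+(1-s)tw\big)$, $0\leq s\leq1$, joins the two points. By Cauchy--Schwarz, their squared distance is at most its energy $E(t)$. As $c(\cdot,0)$ is the geodesic with initial velocity $v$, we have $E(0)=\|v\|^2$. As $\partial_tc(0,0)=w$ and $\partial_tc(1,0)=0$, (\ref{eq:energy}) gives $E'(0)=-2\langle v,w\rangle$.
\end{proof}

\begin{Lem}\label{lem:unique}
Let $\nu$ be a local minimizer of $F$ and $\mu\in\pi^{-1}(\nu)$. Then for $\Prb^Y$-almost every $q$, exactly one point of $\pi^{-1}(q)$ is in optimal position to $\mu$.
\end{Lem}

\begin{proof}
Take an orthonormal basis $u_1,\ldots,u_m$ of $T_\mu M$ and let $W=\{\pm u_1,\ldots,\pm u_m\}$. With $\nu_{n,w}=\pi(\exp_\mu(w/n))$ define
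$$\Delta_n(q)=\sum_{w\in W}n\,\big(d_Q(\nu_{n,w},q)^2-d_Q(\nu,q)^2\big),\qquad\Delta(q)=\limsup_{n\to\infty}\Delta_n(q)\,.$$
Each $\Delta_n$ is continuous, so $\Delta$ is Borel measurable. Since $d_Q(\nu_{n,w},\nu)\leq1/n$, (\ref{eq:triangle}) gives the integrable bound $|\Delta_n(Y)|\leq2m\,(1+2d_Q(\nu,Y))$. By Fatou's lemma and local minimality,
\begin{equation}\label{eq:lower}
\EE[\Delta(Y)]\;\geq\;\limsup_{n\to\infty}\sum_{w\in W}n\,\big(F(\nu_{n,w})-F(\nu)\big)\;\geq\;0\,.
\end{equation}

Now fix $q\in Q$ and let $p,p'\in\pi^{-1}(q)$, possibly equal, be in optimal position to $\mu$. Write $p=\exp_\mu v$ and $p'=\exp_\mu v'$ with $\|v\|=\|v'\|=d_Q(\nu,q)$. The distance $d_Q(\nu_{n,w},q)$ is at most the distance from $\exp_\mu(w/n)$ to either of $p,p'$. So by Lemma \ref{lem:variation}, the summand of $\Delta_n(q)$ indexed by $w$ has upper limit at most $-2\max\{\langle v,w\rangle,\langle v',w\rangle\}$. Summing over $W$ and using $\max\{a,b\}+\max\{-a,-b\}=|a-b|$, we get
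\begin{equation}\label{eq:upper}
\Delta(q)\;\leq\;-2\sum_{i=1}^m|\langle v-v',u_i\rangle|\;\leq\;0\,.
\end{equation}

Every orbit has a point in optimal position to $\mu$, so $\Delta\leq0$ on all of $Q$. By (\ref{eq:lower}), then, $\Delta(q)=0$ for $\Prb^Y$-almost every $q$. For each such $q$, (\ref{eq:upper}) forces $v=v'$ and hence $p=p'$.
\end{proof}

This completes the proof of Theorem \ref{th:stability}.

\begin{Ex}
Let $G=\{\pm1\}$ act on $M=\RR$, so that $Q=[0,\infty)$ and $Q^*=(0,\infty)$, and form $\Delta$ at the singular point $\mu=0$. Both $q$ and $-q$ are in optimal position to $0$, and for $q>0$ a short step in either direction approaches one of them. Indeed,
$$\Delta_n(q)=2n\big((q-1/n)^2-q^2\big)\to-4q\,,$$
so the first inequality of (\ref{eq:upper}) is an equality for $v=q$, $v'=-q$. Here (\ref{eq:lower}) can hold only if $Y=0$ almost surely.
\end{Ex}

\begin{Rm}
The proof of Theorem \ref{th:stability} covers every stratum, whether or not $Q^*$ is empty. If the orbits with isotropy groups conjugate to some $H\subseteq G$ have positive probability, then the inclusion $I_\mu\subseteq I_p$ shows that $I_\mu$ is conjugate to a subgroup of $H$. Thus the orbit type of a mean is at least as high as every orbit type that has positive probability.
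\end{Rm}

\begin{Rm}
Lemma \ref{lem:variation} is applied to one orbit at a time, and the only function integrated is built from $d_Q$. For this reason $v$ and $v'$ need not depend measurably on $q$, and the term $o(t)$ need not be uniform in $v$. The earlier proof uses the selection theorem to obtain measurability and semiconcavity to obtain uniformity. We also never need the difference quotients to converge, so the formula for the directional derivative of the distance at cut points \citep[Equation (9)]{LH25} does not enter.
\end{Rm}

\section{The Strong Law for Optimal Lifts Without Densities}

An \emph{optimal lift through} $p\in M$ is a Borel map $\ell_p:Q\to M$ that assigns to each $q$ a point of $\pi^{-1}(q)$ in optimal position to $p$. For absolutely continuous distributions, the next result is \citet[Theorem 5.1]{TPEH25}. Its proof there shows that the orbits with several optimal positions fill a set of volume zero. Lemma \ref{lem:unique} replaces that analysis.

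\begin{Th}[Strong Law for Optimal Lifts]\label{th:strong-law}
Suppose that $Y$ has a unique Fr\'echet mean $\nu$. Let $Y_1,Y_2,\ldots$ be independent copies of $Y$ and let $\nu_n$ minimize $q\mapsto\sum_{j=1}^nd_Q(q,Y_j)^2$. Let $\mu\in\pi^{-1}(\nu)$, and let $\mu_n\in\pi^{-1}(\nu_n)$ be in optimal position to $\mu$. Then almost surely, for all optimal lifts $\ell_\mu$ and $\ell_{\mu_n}$ through these points,
$$\int_Qd\big(\ell_{\mu_n}(q),\ell_\mu(q)\big)\,d\Prb^Y(q)\to0\,.$$
\end{Th}

\begin{proof}
By Lemma \ref{lem:consistency} below, $\varepsilon_n:=d(\mu_n,\mu)=d_Q(\nu_n,\nu)\to0$ almost surely. Fix an outcome for which this holds. For every $q\in Q$,
$$d\big(\mu,\ell_{\mu_n}(q)\big)\leq\varepsilon_n+d_Q(\nu_n,q)\leq d_Q(\nu,q)+2\varepsilon_n\,.$$
So $\ell_{\mu_n}(q)$ is a bounded sequence in the closed set $\pi^{-1}(q)$, and all its cluster points are in optimal position to $\mu$. By Lemma \ref{lem:unique}, it converges to $\ell_\mu(q)$ for $\Prb^Y$-almost every $q$. The integrand is at most $2d_Q(\nu,q)+2\sup_n\varepsilon_n$, so dominated convergence gives the assertion.
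\end{proof}

The remaining lemma is the well known consistency of sample means, which goes back to \citet{Z77} and \citet{BP03}. We include the usual argument to show that a first moment is enough.

\begin{Lem}\label{lem:consistency}
Under the hypotheses of Theorem \ref{th:strong-law}, $\nu_n\to\nu$ almost surely.
\end{Lem}

\begin{proof}
Take $q_0=\nu$, so that $F(\nu)=0$, and put $F_n(q)=\frac1n\sum_{j=1}^n\big(d_Q(q,Y_j)^2-d_Q(\nu,Y_j)^2\big)$. Closed balls of $Q$ are images of closed balls of $M$, so they are compact and $Q$ is separable. By the strong law of large numbers, almost surely $R:=\sup_n\frac1n\sum_{j=1}^nd_Q(\nu,Y_j)$ is finite and $F_n\to F$ on a countable dense set. On this event, (\ref{eq:triangle}) shows that $F$ and all $F_n$ have a common Lipschitz constant on each ball. Hence $F_n\to F$ uniformly on balls. Moreover, by the triangle inequality,
$$0=F_n(\nu)\geq F_n(\nu_n)\geq d_Q(\nu_n,\nu)\,\big(d_Q(\nu_n,\nu)-2R\big)\,.$$
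Thus the $\nu_n$ stay in a compact ball, and each cluster point $\nu'$ satisfies $F(\nu')\leq0=F(\nu)$. By uniqueness, $\nu'=\nu$.
\end{proof}

\end{document}
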